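# Distribution-free lower confidence bounds for divergence measures: near-minimax rates for every kernel under a bounded density ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct lower confidence bounds for divergences between two unknown distributions on an arbitrary sample space. They cover the Rényi, Tsallis and Kullback–Leibler divergences, and every Csiszár divergence whose generator is analytic with positive second derivative. Coverage is guaranteed for all pairs of distributions, even after maximizing over $n$ bandwidths. When the density ratio lies between known positive constants, the accuracy depends on the underlying smoother only through its bias on noiseless data. Under this ratio bound we find the minimax rate, up to logarithmic factors, for every nondegenerate model that restricts $(f-g)/(f+g)$ to a ball of a reproducing kernel Hilbert space or to a sieve approximation class. The rate is $n^{-1/2}+N_n/n$ for an explicit complexity $N_n$, and it equals the rate of point estimation up to logarithmic factors.

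## 1. Introduction

Divergence measures express the discrepancy between two distributions as a single number. In many applications this number has to be certified as well as estimated. A privacy audit, for instance, must show that a Rényi divergence exceeds a given level without knowing anything about the distributions involved [8, 21]. Lower bounds on mutual information raise the same question [16].

Dhaker, Ngom, Mendy and Deme [5] studied kernel plug-in estimators of the Rényi and Tsallis divergences from a known density. They considered consistency uniformly in the bandwidth, proposed asymptotic 100% certainty intervals for smooth densities, and asked about the case of two unknown densities. Their work suggests a further question. Which certainty statements survive when nothing is assumed about the two distributions, and how accurate can they be? Donoho [6] showed that such statements about functionals of a density can in general only be one-sided.

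Two kinds of methods are available. The first expands the functional around density estimates [2, 3, 13]. It reaches the rate $n^{-1/2}$ at smoothness $s>d/4$, but it needs both densities to be regular, and the resulting intervals rely on that regularity. For related regression functionals, higher order influence functions [15, 19] and double cross-fitting [17] weaken the smoothness required of the design density. They retain conditions on the design. See also [9, 11] for quadratic functionals in linear models.

The second kind is variational. One learns a function, called a critic, and evaluates it in the dual formula for the divergence. Nguyen, Wainwright and Jordan [18] developed this approach for reproducing kernels; see [1, 24] for closed-form variants. Evaluating a bounded critic on fresh data gives a lower bound valid for all distributions. However, that bound loses the whole estimation error of the critic, variance included.

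In this paper we show that the variance can be removed while keeping validity for all distributions. For analytic generators with positive second derivative, we prove the following.

* Our bound exceeds the efficient bound of an oracle who knows the density ratio by at most $o(n^{-1/2})$. It falls below it by at most a constant times the squared noiseless bias of the best available smoother, plus $o(n^{-1/2})$ (Theorem 1). The smoothers are symmetric, have spectrum in $[0,1]$, and have leverages at most a fixed negative power of $\log n$. The oracle targets a truncated divergence, which is the divergence itself when the ratio respects a prescribed bound.
* Under that ratio bound, the procedure is minimax up to logarithmic factors for every kernel and every linearly independent dictionary, provided the model is nondegenerate (Theorems 2 and 3). Nothing is assumed about the pooled distribution.

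For example, take a Gaussian kernel on $\mathbb R^d$, a bounded ratio, and $(f-g)/(f+g)$ of Hilbert norm at most $R\in[1,\sqrt n]$. Every learned critic loses order $R/\sqrt n$ in the worst case. Our bound loses at most order $n^{-1/2}+R^2/n$, up to logarithms. Some restriction on the ratio is needed for accuracy, since distribution-free lower bounds on the Kullback–Leibler divergence cannot exceed order $\log n$ [16].

Taylor expansions evaluated on independent subsamples are a known device for bias reduction [7, 10]. The difficulty here is that, for an arbitrary design and an arbitrary ratio, the subsample fits have different means. We show that the resulting errors are dominated by the slack in the variational inequality itself.

Section 2 defines the divergences and constructs the bound. Section 3 states the results, Section 4 discusses their limits, and Section 5 contains the proofs.

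## 2. Divergence Measures and Estimation

Let $\mathcal X$ be a measurable space with measurable singletons. Let $P,Q$ be probability measures on it, with densities $f,g$ relative to some dominating measure. Put
$$G=\frac{P+Q}{2},\qquad \eta=\frac{f-g}{f+g}\in[-1,1].$$
The function $1+\eta=dP/dG$ is the relative density ratio of [24]. Throughout, the generator $\varphi$ satisfies

**(D.1)** $\varphi$ is real analytic on $(0,\infty)$, $\varphi''>0$ and $\varphi(1)=0$.

The associated divergence is
$$D=\int g\,\varphi(f/g)=\int\Psi(\eta)\,dG,\qquad \Psi(u)=(1-u)\,\varphi\Big(\frac{1+u}{1-u}\Big).$$
Here $\Psi$ is analytic on $(-1,1)$, with $\Psi''>0$ and $\Psi(0)=0$. It is extended to $\pm1$ by its limits, which may be infinite.

The generator $t\log t$ gives the Kullback–Leibler divergence. For $\alpha>0$, $\alpha\ne1$, the generator $(t^\alpha-1)/(\alpha-1)$ gives the Tsallis divergence $D^T_\alpha$. The Rényi divergence $(\alpha-1)^{-1}\log\{1+(\alpha-1)D^T_\alpha\}$ is a smooth increasing function of $D_\alpha^T$. Lower bounds therefore transfer to it, and so do rates when the ratio is bounded.

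We observe independent pairs $(X_i,Y_i)$, $i\le n$. The label $Y_i$ is uniform on $\{-1,1\}$, and $X_i$ has law $P$ if $Y_i=1$ and law $Q$ otherwise. Thus $X_i\sim G$ and $E(Y_i\mid X_i)=\eta(X_i)$. Two samples of size $k$ yield such data with $n=2k-\lceil k^{2/3}\rceil$ by coin tossing, except with probability at most $2e^{-k^{1/3}/4}$.

Fix $a\in(0,1)$. The following condition is used for accuracy and never for coverage.

**(F.1)** $|\eta|\le a$ $G$-almost everywhere; that is, $\frac{1-a}{1+a}\le f/g\le\frac{1+a}{1-a}$.

The constants $c,C,n_0$ depend only on $\varphi$, on $a$, and on the confidence level when there is one. They do not depend on $\mathcal X$, $P$, $Q$ or the kernel. We write $\|\cdot\|$ for Euclidean and operator norms, and set
$$m=\lceil\log n\rceil,\qquad p=m-2,\qquad \varepsilon_n=\frac1{\sqrt n\,\log n}.$$

**The score.** Fix $a<a'<a''<1$. Put $c_1=\min_{|u|\le a''}\Psi''(u)$ and $c_0=c_1(a''-a')/2$. Let $\omega:\mathbb R\to[0,1]$ equal $1$ on $[-a,a]$, vanish outside $[-a',a']$, and satisfy $|\omega^{(j)}|\le C^{j+1}(j!)^2$. The usual cutoff built from $e^{-1/u}$ has these properties. Define functions on $\mathbb R$ by
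$$\Psi_1''=\omega\,(\Psi''-c_0),\quad \Psi_1(0)=0,\quad\Psi_1'(0)=\Psi'(0),\qquad \widetilde\Psi(u)=\tfrac12c_0u^2+\Psi_1(u).$$
Then
$$c_0\le\widetilde\Psi''\le C\ \text{ on }\mathbb R,\qquad \widetilde\Psi=\Psi\ \text{ on }[-a,a],\qquad\widetilde\Psi\le\Psi\ \text{ on }[-1,1].\tag{2.1}$$
To check the last claim, note that $(\Psi-\widetilde\Psi)''=(1-\omega)(\Psi''-c_0)$. This is nonnegative on $[-a'',a'']$, at least $c_1/2$ for $a'\le|u|\le a''$, and at least $-c_0$ on $(-1,1)$. Its integral over any interval between $0$ and $u\in(-1,1)$ is therefore nonnegative.

The score is the tangent line
$$\ell(u,y)=\widetilde\Psi(u)+\widetilde\Psi'(u)(y-u)=c_0\big(uy-\tfrac12u^2\big)+\ell_1(u,y),$$
where $\ell_1(u,y)=\Psi_1(u)+\Psi_1'(u)(y-u)$. Since $\partial_u\ell_1=\Psi_1''(u)(y-u)$ vanishes for $|u|\ge a'$ and $\Psi$ is analytic,
$$|\partial_u^j\ell_1(u,y)|+|\partial_y\partial_u^j\ell_1(u,y)|\le C^{j+1}(j!)^2\qquad(j\ge0,\ u\in\mathbb R,\ |y|\le1).\tag{2.2}$$

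**The smoothers.** An *admissible smoother* is an $n\times n$ matrix $H$, depending measurably on $X_1,\dots,X_n$ only, such that

**(S.1)** $H$ is symmetric and $0\preceq H\preceq I$;

**(S.2)** $H_{ii}\le m^{-20}$ for every $i$.

Writing $\eta$ also for the vector with entries $\eta_i=\eta(X_i)$, we define the squared noiseless bias
$$\Gamma_H=n^{-1}\|\eta-H\eta\|^2\le1 .$$

For example, let $K$ be a positive semidefinite kernel with $K(x,x)\le1$, Gram matrix $\mathbf K$ and Hilbert norm $\|\cdot\|_K$. A Gaussian kernel with any bandwidth $h>0$ qualifies. Then $H=\mathbf K(\mathbf K+m^{20}I)^{-1}$ is admissible. Since $H\eta$ is a ridge regression fit,
$$\Gamma_H\le\inf_\theta\Big\{\frac1n\sum_i(\eta-\theta)^2(X_i)+\frac{m^{20}}n\|\theta\|_K^2\Big\}.$$

Assign each index independently and uniformly to one of $m$ folds $I_1,\dots,I_m$, independently of the data. Put
$$W_l=m\operatorname{diag}(1_{i\in I_l}),\qquad \Delta_l=H^{1/2}(W_l-I)H^{1/2},\qquad H_l=H^{1/2}(I+\Delta_l)^{-1}H^{1/2}W_l ,$$
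with $H_l=0$ if $\|\Delta_l\|>1/2$. The fit $H_lY$ uses only the labels in $I_l$. For $i\in I_q$, collect the predictions of the other folds, with fold indices taken modulo $m$:
$$\xi_i=\big((H_{q+1}Y)_i,\dots,(H_{q+m-1}Y)_i\big)\in\mathbb R^{p+1}.$$

**The bound.** Let $U_j(x_1,\dots,x_p)$ be the average of all products of $j$ distinct arguments, with $U_0=1$. Fix a $C^2$ function $\chi_0$ that equals the identity on $[-1,1]$, satisfies $|\chi_0|\le2$, and has bounded first and second derivatives. Put $\chi(u)=m^{-2}\chi_0(m^2u)$. For $x=(x_0,\dots,x_p)$ define
$$\Phi(x,y)=c_0\big(yU_1-\tfrac12U_2\big)(x_1,\dots,x_p)+\sum_{j=0}^p\frac{\partial_u^j\ell_1(x_0,y)}{j!}\,U_j\big(\chi(x_1-x_0),\dots,\chi(x_p-x_0)\big),\tag{2.3}$$
and set
$$T_H=\frac1n\sum_{i=1}^n\Phi(\xi_i,Y_i).$$

To studentize, let $\hat s_i=\ell(\hat\eta_i,Y_i)$, where $\hat\eta_i$ is $(HY)_i$ clipped to $[-1,1]$. Let $\hat\kappa_H=n^{-1}\sum_i\hat s_iY_i$, and let $\hat\sigma_H$ be the empirical standard deviation of the $\hat s_i-\hat\kappa_HY_i$. For a family $\mathcal H$ of at most $n$ admissible smoothers, our statistic is
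$$L_n(z)=\max_{H\in\mathcal H}\Big\{T_H-\hat\kappa_H\bar Y-\frac{z\hat\sigma_H}{\sqrt n}\Big\}.$$

## 3. Main Results

We compare $L_n(z)$ with the bound of an oracle. Put
$$s_i=\ell(\eta_i,Y_i),\quad\kappa=E(s_1Y_1),\quad\sigma^2=\operatorname{Var}(s_1-\kappa Y_1),\qquad L_n^\circ(z)=\bar s-\kappa\bar Y-\frac{z\sigma}{\sqrt n}.$$
The variables $s_i-\kappa Y_i$ are independent, identically distributed and bounded by $C$. By (2.1), their mean is
$$\widetilde D=\int\widetilde\Psi(\eta)\,dG\le D.$$
Under (F.1) we have $\widetilde D=D$ and, with $t=f/g$,
$$\sigma^2=2\operatorname{Var}_P\varphi'(t)+2\operatorname{Var}_Q\{\varphi(t)-t\varphi'(t)\}.$$
This is the usual efficient variance for two samples of size $n/2$.

Let $F_H=T_H-\bar s$, and let $\widehat E$ denote expectation given the $X_i$ and the folds. The first lemma controls the random part of $F_H$ and the second its centering.

**Lemma 1.** *For $n\ge n_0$, every pair $(P,Q)$ and every admissible $H$, with probability at least $1-2n^{-4}$,*
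$$|F_H-\widehat EF_H|\le C\,\frac{m^7\sqrt{\Gamma_H}+m^{-2}}{\sqrt n}.$$

**Lemma 2.** *For $n\ge n_0$, every pair $(P,Q)$ and every admissible $H$, with probability at least $1-n^{-4}$,*
$$-C\Gamma_H-C/n\le\widehat EF_H\le-c\Gamma_H+C/n .$$

The negative term $-c\Gamma_H$ absorbs all errors that depend on the unknown regularity of $\eta$. This leads to our basic result. All proofs are in Section 5.

**Theorem 1.** *Let $n\ge n_0$ and let $\mathcal H$ contain at most $n$ admissible smoothers. For every pair $(P,Q)$, with probability at least $1-n^{-2}$, simultaneously for $0\le z\le\log n$,*
$$L_n^\circ(z)-C\min_{H\in\mathcal H}\Gamma_H-\varepsilon_n\ \le\ L_n(z)\ \le\ L_n^\circ(z)+\varepsilon_n .$$

The smoothers may have as many as $n/m^{20}$ degrees of freedom, yet no variance term appears.

For $\delta\in(0,1/2)$, let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. Define
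$$\widehat L_\delta=L_n(z_\delta)-(n\log n)^{-1/2}\quad\text{for }n\ge n_0,\qquad \widehat L_\delta=0\quad\text{for }n<n_0.$$

**Corollary 1.** *For a suitable $n_0=n_0(\varphi,a,\delta)$, every $n$ and every pair $(P,Q)$,*
$$\Pr(\widehat L_\delta\le D)\ge1-\delta .$$
*If also (F.1) holds and $\sqrt n\min_H\Gamma_H\to0$ in probability, then $\sqrt n(\widehat L_\delta-D)$ converges in law to $\mathcal N(-z_\delta\sigma,\sigma^2)$.*

The next corollary is a 100% certainty statement that needs no assumption on the distributions.

**Corollary 2.** *For every pair $(P,Q)$ and every $\epsilon\in(0,1)$, almost surely,*
$$L_n\big((1+\epsilon)\sqrt{2\log\log n}\big)-\varepsilon_n\le D\quad\text{for all large }n.$$
*If (F.1) holds, $\sigma>0$ and $\min_H\Gamma_H=O(n^{-1/2})$ almost surely, then this fails almost surely with $1-\epsilon$ in place of $1+\epsilon$.*

We now determine the best possible accuracy in two families of models. In both, $G$ is otherwise arbitrary.

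*Kernel models.* Let $K$ be any measurable positive semidefinite kernel, and let $R>0$. The model consists of the pairs satisfying (F.1) for which $\eta=\theta$ $G$-almost everywhere, for some $\theta$ with $\|\theta\|_K\le R$. For points $x_1,\dots,x_k$, let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of the matrix $(K(x_i,x_l)/k)$. The complexity of the model is
$$N_n=\sup_{k\le n}\ \sup_{x_1,\dots,x_k}\ \max_{j\le k}\ j\min(1,R^2\mu_j).$$

*Sieve models.* Let $\psi_1,\psi_2,\dots$ be measurable functions, and let $a=\gamma_0\ge\gamma_1\ge\dots\ge0$. The model consists of the pairs such that, for each $j\ge0$, some $\theta\in\operatorname{span}(\psi_1,\dots,\psi_j)$ satisfies $|\eta-\theta|\le\gamma_j$ $G$-almost everywhere. The case $j=0$ is (F.1). The complexity is
$$N_n=\sum_{j=0}^{n-1}\gamma_j^2 .$$

**Theorem 2.** *Consider any kernel or sieve model, and let $n\ge n_0$. There is an admissible smoother $H^*$, not depending on $R$ or on $(\gamma_j)$, such that for every pair in the model*
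$$\Gamma_{H^*}\le4m^{22}N_n/n\quad\text{almost surely}.$$
*If $H^*\in\mathcal H$, then for every pair in the model and every $x\ge1$, with probability at least $1-2e^{-x^2}-n^{-2}$,*
$$|\widehat L_\delta-D|\le C\Big(\frac x{\sqrt n}+(\log n)^{22}\,\frac{N_n}n\Big).$$

For the converse we exclude degenerate models.

**(M.1)** There are two points $x\neq x'$ such that, for all $u\in[0,a]$, the model contains the pair with $G$ uniform on $\{x,x'\}$ and $\eta(x)=-\eta(x')=u$. In a sieve model, the $\psi_j$ are also linearly independent.

**Theorem 3.** *Consider any kernel or sieve model satisfying (M.1), and let $n\ge n_0$. For a suitable $c>0$, put*
$$r_n=c\Big(\frac1{\sqrt n}+\frac{N_n}{n(\log n)^3}\Big).$$
*If a possibly randomized statistic $L$ satisfies $\Pr(L>D)\le1/4$ throughout the model, then $\Pr(L<D-r_n)\ge1/2$ for some pair in the model. Moreover, every estimator $\widehat D$ satisfies $\Pr(|\widehat D-D|>r_n/2)>1/4$ for some pair in the model.*

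Thus $n^{-1/2}+N_n/n$ is the minimax rate up to logarithmic factors. In these models, requiring coverage for all distributions costs at most a logarithmic factor.

We next compare this with the variational method. The value of a critic $\theta:\mathcal X\to(-1,1)$ is
$$V(\theta)=\int\{\Psi(\theta)+\Psi'(\theta)(\eta-\theta)\}\,dG\le D.$$

**Corollary 3.** *In a kernel model, take any $k\le n$ points and any $j$ with $8\le j\le k$. For every critic $\hat\theta$ computed from the sample, some pair in the model satisfies*
$$E\{D-V(\hat\theta)\}\ge c\min(j/n,\ R^2\mu_j).$$

*Example 1.* If $K(x,x)\le1$, then $j\mu_j\le1$, so $N_n\le R^2$. For a Gaussian kernel on $\mathbb R^d$ and $1\le R\le\sqrt n$, take $j=k=\lfloor R\sqrt n\rfloor$ distant points, so that $\mu_k\ge1/(2k)$. Corollary 3 gives a loss $cR/\sqrt n$. With $R=n^{1/5}$, every learned critic loses order $n^{-3/10}$ in the worst case, while $\widehat L_\delta$ agrees with the oracle up to $o_P(n^{-1/2})$.

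*Example 2.* In any sieve model with $\gamma_j=O(j^{-\beta})$ and $\beta>1/4$, the bound $\widehat L_\delta$ has the efficient limit law of Corollary 1. If $\gamma_j\asymp j^{-\beta}$ with $\beta<1/4$ and (M.1) holds, no procedure attains the rate $n^{-1/2}$.

As an instance, take as dictionary the monomials of degree at most $r$ restricted to the dyadic cubes of $[0,1]^d$, ordered by level. The construction of $H^*$ ignores functions that vanish on the sample. Suppose that (F.1) holds, that $\eta$ is the restriction of an $s$-Hölder function with $s\le r+1$, and that $G$ charges $O(2^{l\varrho})$ cubes of level $l$ for some $\varrho>0$. Then Theorem 2 applies with $\gamma_j=O(j^{-s/\varrho})$. The bound is efficient whenever $s>\varrho/4$, without knowledge of $s$, $\varrho$ or the support, and neither $P$ nor $Q$ needs a Lebesgue density.

## 4. Concluding remarks and future works

Under a ratio bound, a divergence can be certified much more accurately than the density ratio can be learned. In nondegenerate kernel and sieve models, it can be certified nearly as accurately as it can be estimated. Since $\mathcal H$ may hold $n$ smoothers, the choice among bandwidths, kernels and dictionaries has no first-order cost.

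The results have three limitations. First, the logarithmic factors in Theorems 2 and 3 do not match. We have not optimized the exponent in (S.2) or the threshold $n_0$, and the construction is not tuned for practical sample sizes. Second, the models restrict $(f-g)/(f+g)$. For Hölder classes with a bounded ratio the parametrization is immaterial, but we do not know whether the same rate holds when $\log(f/g)$ lies in a general Hilbert ball. Third, nonsmooth generators such as total variation are not covered, and without (F.1) our accuracy statements concern only $\widetilde D$.

## 5. Proofs of main results

Throughout, $n\ge n_0$. We write $\tau=2m^{-9}$, $\mathbf 1=(1,\dots,1)\in\mathbb R^{p+1}$, and $|\cdot|_\infty$ for the maximum norm. A centered variable $e$ is called $\tau$-subgaussian if $\Pr(|e|>t)\le2e^{-t^2/(2\tau^2)}$ for all $t>0$. In that case $\|e\|_{L^q}\le C\tau\sqrt q$ for $q\geq1$.

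Besides the inequalities of Hoeffding, McDiarmid and Berry–Esseen, we use three published results.

**(A)** (Tropp [22].) Let $A_i$ be independent centered symmetric $n\times n$ matrices with $\|A_i\|\le b$ and $\|\sum_iEA_i^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**(B)** (A special case of [4, Theorem 2].) Let $Y$ have independent coordinates in $\{-1,1\}$, and let $Y^{(j)}$ be $Y$ with coordinate $j$ flipped. Put $S^2=\sum_j\{F(Y)-F(Y^{(j)})\}^2$. Then $\|F-EF\|_{L^q}\le4\sqrt q\,\|S\|_{L^q}$ for $q\ge2$.

**(C)** (A special case of Spielman and Srivastava [20].) A $k\times k$ orthogonal projection matrix of rank $j\geq4$ has a principal submatrix of size $\lfloor j/4\rfloor$ whose eigenvalues are at least $j/(4k)$.

We start with two auxiliary lemmas.

**Lemma 3.** *Let $H$ be admissible, and put $r=\eta-H\eta$ and $d^l=H_l\eta-H\eta$. Always $\|H_l\|\le2m$, and every row and column of $H_l$ has norm at most $\tau$. There is an event $\mathcal A$, determined by the $X_i$ and the folds and of probability at least $1-n^{-4}$, on which*
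$$\sum_{l=1}^m\|d^l\|^2\le4m^{-15}\|r\|^2 .\tag{5.1}$$

*Proof.* Condition on the $X_i$. The columns $\zeta_j$ of $H^{1/2}$ satisfy $\|\zeta_j\|^2=H_{jj}\le m^{-20}$ and $\sum_j\zeta_j\zeta_j^\top=H\preceq I$. When $H_l\ne0$ we have $\|(I+\Delta_l)^{-1}\|\le2$, and always $\|W_l\|\le m$. The first assertions follow.

Write $w_j=(W_l)_{jj}$. These variables are independent, with mean $1$ and variance $m-1$, and $\Delta_l=\sum_j(w_j-1)\zeta_j\zeta_j^\top$. By (A) with $b=v=m^{-19}$,
$$\Pr(\|\Delta_l\|>1/2)\le2n\,e^{-m^{19}/10}.$$

Substituting $\eta=H\eta+r$ in $(W_l-I)\eta$ gives
$$H^{1/2}W_l\eta=(I+\Delta_l)H^{1/2}\eta+H^{1/2}(W_l-I)r.$$
Hence, when $\|\Delta_l\|\le1/2$,
$$d^l=H^{1/2}(I+\Delta_l)^{-1}\sum_j(w_j-1)r_j\zeta_j .$$
The norm of the last sum has mean at most $m^{-19/2}\|r\|$. It changes by at most $m^{-9}|r_j|$ when $w_j$ changes. By McDiarmid's inequality, it exceeds $m^{-8}\|r\|$ with probability at most $e^{-m^2/2}$. Outside these two events, $\|d^l\|\le2m^{-8}\|r\|$. A union bound over $l$ finishes the proof. ∎

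**Lemma 4.** *The function $\Phi$ is affine in $y$, and the following hold for $u\in\mathbb R$ and $|y|\le1$.*

(i) *On $\mathbb R^{p+1}\times[-1,1]$, its Hessian satisfies $|\nabla^2\Phi[w,w']|\le Cm^4|w|_\infty|w'|_\infty$.*

(ii) *For $1\le l\le p$,*
$$\Phi(u\mathbf 1,y)=\ell(u,y),\qquad\partial_{x_0}\Phi(u\mathbf 1,y)=0,\qquad\partial_{x_l}\Phi(u\mathbf 1,y)=\widetilde\Psi''(u)(y-u)/p .$$

(iii) *Let $e=(e_0,\dots,e_p)$ have independent $\tau$-subgaussian coordinates. The expectations of $\Phi$ and of each $\partial_{x_l}\Phi$, $0\le l\le p$, at $(u\mathbf 1+e,y)$ differ from their values at $(u\mathbf 1,y)$ by at most $n^{-2}$.*

*Proof.* The quadratic part of (2.3) has a bounded Hessian. By (2.2), the coefficient $\partial_u^j\ell_1(x_0,y)/j!$ and its derivatives of order at most two are bounded by $C(Cm)^j$ for $j\le p$. The factor $U_j(\chi(\cdot))$ is an average of products of $j$ terms, each bounded by $2m^{-2}$. This factor and its first two derivatives, in directions of maximum norm one, are therefore bounded by $C(j+1)^2m^4(2m^{-2})^j$. Summing over $j$ gives (i). Statement (ii) follows directly from (2.3).

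For the quadratic part, (iii) holds with no error, by independence. Let $\Phi_1$ be the sum in (2.3), and let $\Phi_1^\circ$ be the same sum with $\chi$ replaced by the identity. Given $e_0$, the variables $e_l-e_0$, $l\geq1$, are independent with mean $-e_0$. Suppressing $y$, we obtain at $x=u\mathbf 1+e$
$$E(\Phi_1^\circ\mid e_0)=\sum_{j=0}^p\ell_1^{(j)}(u+e_0)\frac{(-e_0)^j}{j!},$$
$$E(\partial_{x_l}\Phi_1^\circ\mid e_0)=\frac1p\sum_{j=0}^{p-1}\ell_1^{(j+1)}(u+e_0)\frac{(-e_0)^j}{j!}\qquad(l\ge1),$$
$$E(\partial_{x_0}\Phi_1^\circ\mid e_0)=\ell_1^{(p+1)}(u+e_0)\frac{(-e_0)^p}{p!}.$$
By Taylor's formula and (2.2), the expectations of these three expressions differ from $\ell_1(u)$, $\ell_1'(u)/p$ and $0$ by at most $Cm^2(C\tau m^{3/2})^p$. This is smaller than any power of $1/n$.

It remains to restore the cutoff. Put $e_*=\max_l|e_l|$. The functions $\Phi_1$ and $\Phi_1^\circ$ agree, with their gradients, when $e_*<m^{-2}/2$. The complementary event has probability at most $2m\,e^{-m^{14}/32}$. Both functions and their partial derivatives are bounded by $Cm^4\{1+(Cme_*)^p\}$, whose second moment is at most $Cm^9$. The Cauchy–Schwarz inequality completes (iii). ∎

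In the next two proofs we condition on the $X_i$ and the folds, and we work on $\mathcal A$. The labels are then independent with means $\eta_i$. Put $\theta=H\eta$ and write
$$\xi_i=\theta_i\mathbf 1+d_i+e_i .$$
The coordinates of $d_i$ and $e_i$ are $d_i^l$ and $(H_l(Y-\eta))_i$, for the folds $l$ that do not contain $i$. Since the folds are disjoint, the coordinates of $e_i$ are independent of each other and of $Y_i$. They are $\tau$-subgaussian, by Lemma 3 and Hoeffding's inequality.

**Proof of Lemma 1.** Regard
$$F_H=\frac1n\sum_i\{\Phi(\xi_i,Y_i)-\ell(\eta_i,Y_i)\}$$
as a $C^2$ function of $Y\in[-1,1]^n$. For $i\notin I_l$, let $\partial_{(l)}\Phi$ denote the derivative in the coordinate of $\xi_i$ supplied by fold $l$. If $j\in I_l$, then $\xi_j$ does not depend on $Y_j$, and
$$n\,\partial_jF_H=\big\{\partial_y\Phi(\xi_j,Y_j)-\widetilde\Psi'(\eta_j)\big\}+\sum_{i\notin I_l}(H_l)_{ij}\,\partial_{(l)}\Phi(\xi_i,Y_i).\tag{5.2}$$
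The term in braces does not depend on $Y_j$. Differentiating again and using Lemmas 3 and 4(i), we find $|\partial_j^2F_H|\le Cm^4\tau^2/n$ on the whole cube. The quantity $S$ of (B) therefore satisfies
$$S\le2\|\nabla F_H(Y)\|+Cm^4\tau^2/\sqrt n .\tag{5.3}$$

Put $b_i=|\xi_i-\eta_i\mathbf 1|_\infty$ and $Z=\max_i|e_i|_\infty$. By (5.1),
$$\|b\|\le\sqrt n\,(2\sqrt{\Gamma_H}+Z).$$
We compare $\xi_i$ with $\eta_i\mathbf 1$, using Lemma 4(i) and (ii). The term in braces in (5.2) is at most $Cm^4b_j$ in absolute value, and
$$\partial_{(l)}\Phi(\xi_i,Y_i)=a_i^l\,(Y_i-\eta_i)+O(m^4b_i),$$
where the coefficients $a_i^l$ do not depend on the labels and $|a_i^l|\le C$. Let
$$Z'=\max_l\max_{j\in I_l}\Big|\sum_{i\notin I_l}(H_l)_{ij}\,a_i^l\,(Y_i-\eta_i)\Big|.$$
Using $\|H_l\|\le2m$ for each of the $m$ folds, (5.2) gives
$$\|\nabla F_H\|\le\frac{Cm^6\|b\|}n+\frac{Z'}{\sqrt n}\le\frac{Cm^6(\sqrt{\Gamma_H}+Z+Z')}{\sqrt n}.$$

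Each of $Z$ and $Z'$ is the largest absolute value of at most $nm$ variables that are $C\tau$-subgaussian. Since $(nm)^{1/m}\le C$, both have $L^m$ norm at most $C\tau\sqrt m$. Then (5.3) and (B) yield
$$\|F_H-\widehat EF_H\|_{L^m}\le C\,(m^7\sqrt{\Gamma_H}+m^7\tau)/\sqrt n .$$
By Markov's inequality, $|F_H-\widehat EF_H|$ exceeds $e^4$ times this bound with probability at most $e^{-4m}\le n^{-4}$. Since $m^7\tau=2m^{-2}$ and $\Pr(\mathcal A)\ge1-n^{-4}$, the lemma follows. ∎

**Proof of Lemma 2.** Since $\Phi$ is affine in $y$ and $Y_i$ is independent of $\xi_i$, we have $\widehat E\Phi(\xi_i,Y_i)=\widehat E\Phi(\xi_i,\eta_i)$. Expand in $d_i$ around $\theta_i\mathbf 1+e_i$. By Lemma 4,
$$\big|\widehat E\Phi(\xi_i,\eta_i)-\ell(\theta_i,\eta_i)\big|\le n^{-2}+(C|r_i|+mn^{-2})\,|d_i|_\infty+Cm^4|d_i|_\infty^2 .$$
By (5.1) and the Cauchy–Schwarz inequality, the average of the right side over $i$ is at most $Cm^{-7}\Gamma_H+C/n$.

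On the other hand, $\widehat Es_i=\widetilde\Psi(\eta_i)$, and (2.1) gives
$$\tfrac12c_0r_i^2\le\widetilde\Psi(\eta_i)-\ell(\theta_i,\eta_i)\le Cr_i^2 .$$
Average over $i$ and note that $Cm^{-7}\le c_0/4$ for $n\ge n_0$. ∎

**Proof of Theorem 1.** Fix $H$. We first control the studentization. The rows of $H$ have squared norm $(H^2)_{ii}\le H_{ii}\le m^{-20}$. By Hoeffding's inequality, the following hold together with probability at least $1-n^{-4}$:

* $|H(Y-\eta)|_\infty\le m^{-9}$ and $|\bar Y|\le m/\sqrt n$;
* $n^{-1}\sum_is_iY_i$ is within $Cm/\sqrt n$ of $\kappa$;
* the empirical variance of the $s_i-\kappa Y_i$ is within $Cm/\sqrt n$ of $\sigma^2$.

The score is Lipschitz on $[-1,1]$, so $n^{-1/2}\|\hat s-s\|\le C(\sqrt{\Gamma_H}+m^{-9})$. The empirical standard deviation is a seminorm, and $(m/\sqrt n)^{1/2}\le m^{-9}$ for $n\ge n_0$. Consequently
$$|\hat\kappa_H-\kappa|+|\hat\sigma_H-\sigma|\le C(\sqrt{\Gamma_H}+m^{-9}).$$
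Together with Lemma 1, this shows that for all $0\le z\le\log n$,
$$\Big|T_H-\hat\kappa_H\bar Y-\frac{z\hat\sigma_H}{\sqrt n}-L_n^\circ(z)-\widehat EF_H\Big|\le C\,\frac{m^7\sqrt{\Gamma_H}+m^{-2}}{\sqrt n}.$$

With $c$ as in Lemma 2, the right side is at most $c\Gamma_H+Cm^{14}/n+Cm^{-2}/\sqrt n\le c\Gamma_H+\varepsilon_n/2$. Lemma 2 now gives, with probability at least $1-4n^{-4}$,
$$-C\Gamma_H-\varepsilon_n\le T_H-\hat\kappa_H\bar Y-\frac{z\hat\sigma_H}{\sqrt n}-L_n^\circ(z)\le\varepsilon_n .$$
Take a union bound over $\mathcal H$ and maximize over $H$. ∎

**Proof of Corollary 1.** For $n<n_0$, use $D\ge0$. Otherwise put $w=(\log n)^{-1/2}$. By Theorem 1 and $\widetilde D\le D$,
$$\Pr(\widehat L_\delta>D)\le n^{-2}+\Pr\big\{\sqrt n(\bar s-\kappa\bar Y-\widetilde D)>z_\delta\sigma+w/2\big\}.$$
If $\sigma<w^2$, Chebyshev's inequality bounds the last probability by $4w^2$. If $w^2\le\sigma\le C$, the Berry–Esseen inequality for bounded variables bounds it by $\delta-cw+C/(w^2\sqrt n)$. In both cases the total is at most $\delta$ once $n_0$ is large enough. The limit law follows from Theorem 1 and the central limit theorem. ∎

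**Proof of Corollary 2.** By the Borel–Cantelli lemma, the inequalities of Theorem 1 hold for all large $n$, almost surely. If $\sigma>0$, both claims follow from the law of the iterated logarithm for the variables $s_i-\kappa Y_i$. If $\sigma=0$, then $L_n^\circ(z)=\widetilde D\le D$ almost surely. ∎

**Proof of Theorem 2.** *Step 1: ordered bases.* To each set $J$ of $k\ge1$ indices we attach an orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^J$, depending measurably on $(X_i)_{i\in J}$, such that almost surely
$$\sum_{j=1}^kj\,y_j^2\le2kN_n,\qquad\text{where }y_j=\langle\eta_J,v_j\rangle .\tag{5.4}$$

In a kernel model, take the eigenvectors of the Gram matrix, with eigenvalues $k\mu_1\ge\dots\ge k\mu_k$. We have $\sum_jy_j^2\le k$. Since $\eta_J$ is the vector of values of a function of norm at most $R$, also $\sum_{\mu_j>0}y_j^2/(k\mu_j)\le R^2$, and $y_j=0$ when $\mu_j=0$. By the definition of $N_n$, we have $j\le N_n\{1+1/(R^2\mu_j)\}$ whenever $\mu_j>0$. This gives (5.4).

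In a sieve model, apply the Gram–Schmidt procedure to the vectors $(\psi_j(X_i))_{i\in J}$. Discard dependent vectors and complete the basis if necessary. Then
$$\sum_{j=1}^kj\,y_j^2=\sum_{j=0}^{k-1}\sum_{l>j}y_l^2\le k\sum_{j=0}^{k-1}\gamma_j^2\le kN_n.$$

*Step 2: one block.* Put $M=\sum_jj^{-1}v_jv_j^\top$. Weights of this kind are familiar from sampling recovery [12]. Since $\operatorname{tr}M\le2m$, the set
$$B=\{i\in J:\ M_{ii}\le4m/k\}$$
contains at least half of $J$. Let $M_B$ be the corresponding principal submatrix, and put
$$t=4m^{21}/k,\qquad H_B=M_B(M_B+tI)^{-1}.$$
Then $0\preceq H_B\preceq I$ and $H_B\preceq M_B/t$, so the diagonal entries of $H_B$ are at most $m^{-20}$.

By (5.4), $\eta_J=M^{1/2}\beta$ with $\|\beta\|^2\le2kN_n$. Let $A$ consist of the rows of $M^{1/2}$ indexed by $B$, so that $\eta_B=A\beta$ and $AA^\top=M_B$. Since $tx/(x^2+t)\le\sqrt t/2$ for $x\geq0$,
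$$\|(I-H_B)\eta_B\|^2=\|t(AA^\top+tI)^{-1}A\beta\|^2\le\tfrac t4\|\beta\|^2\le2m^{21}N_n .$$

*Step 3: iteration.* Start with $J=\{1,\dots,n\}$, remove $B$, and repeat with the remaining indices. At most $1+\log_2n\le2m$ blocks are produced. The block diagonal matrix $H^*$ formed by the $H_B$ is admissible, and $n\Gamma_{H^*}\le4m^{22}N_n$.

The last assertion follows from Theorem 1, the identity $\widetilde D=D$, and Hoeffding's inequality for $\bar s-\kappa\bar Y$. ∎

**Proof of Theorem 3.** We use two priors with matching moments, as in [14, 23].

*Step 1: reduction.* Suppose that two priors $\pi_0,\pi_1$ on the model give laws of the sample within total variation distance $1/10$. Suppose also that, for some number $D_0$, we have $D\le D_0$ with $\pi_0$-probability at least $0.95$, and $D>D_0+r$ with $\pi_1$-probability at least $0.95$. Then the event $L>D_0$ has probability at most $0.3$ under $\pi_0$, hence at most $0.4$ under $\pi_1$. So $\Pr(L<D-r)\ge1/2$ for some pair. It suffices to construct such priors for the larger of the two terms of $r_n$.

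Put $\Psi_e(u)=\{\Psi(u)+\Psi(-u)\}/2$. On $[0,a]$ we have $\Psi_e'(u)\ge c_1u$ and $\Psi_e(u)\ge c_1u^2/2$. The pairs in (M.1) have $D=\Psi_e(u)$. For small $c$, the values $u=a/2$ and $u=a/2+c/\sqrt n$ give sample laws within distance $1/10$, by Pinsker's inequality. This yields the term $n^{-1/2}$. From now on we may assume $N_n>\sqrt n$.

*Step 2: a cube inside the model.* We find $k\le n$ distinct points and $\epsilon\in(0,a]$ with
$$k\epsilon^2\ge cN_n/m,\tag{5.5}$$
such that the model contains every pair carried by these points with $|\eta|\le\epsilon$.

In a kernel model, choose $k_0\le n$ points and an index $j$ with $j\min(1,R^2\mu_j)\ge N_n/2$. Their Gram matrix dominates $k_0\mu_j\Pi$, where $\Pi$ projects onto its first $j$ eigenvectors. By (C), some $k=\lfloor j/4\rfloor$ of the points have a Gram matrix $\mathbf K\succeq(j\mu_j/4)I$. In particular they are distinct. Any values $y\in[-\epsilon,\epsilon]^k$ at these points are interpolated by a function of squared norm $y^\top\mathbf K^{-1}y\le\epsilon^2/\mu_j$. Take $\epsilon=a\min(1,R\sqrt{\mu_j})$.

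In a sieve model, choose $k\le n$ to maximize $k\gamma_{k-1}^2$. The maximum is at least $N_n/(2m)$. By linear independence, there are $k$ points at which $\psi_1,\dots,\psi_k$ interpolate arbitrary values. Take $\epsilon=\gamma_{k-1}$. The approximation constraints hold with $\theta=0$ for $j<k$, and with the interpolant for $j\ge k$.

*Step 3: the priors.* Markov's polynomial inequality gives $|h'(0)|\le2m^2\sup_{[0,1]}|h|$ for polynomials $h$ of degree at most $m$. By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ of total variation norm at most $2m^2$ represents $h\mapsto h'(0)$ on these polynomials. Its total mass is zero. Normalizing its positive and negative parts gives probability measures $\nu_1,\nu_0$ with
$$\int w\,d(\nu_1-\nu_0)\ge m^{-2},\qquad\int w^j\,d(\nu_1-\nu_0)=0\quad(2\le j\le m).\tag{5.6}$$

Among the $k$ points, select a point $x_0$ and $k'=\lfloor(k-1)/2\rfloor$ disjoint couples $(x_i,x_i')$ of other points. By (5.5), $k'\ge c\sqrt n/m$. Under $\pi_b$, $b\in\{0,1\}$, each couple is independently active or inactive with probability $1/2$.

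* An active couple has weight $w_i\sim\nu_b$ and $u_i=\pm\epsilon$, with an independent fair sign.
* An inactive couple has weight $w_i\sim\nu_{1-b}$ and $u_i=0$.

Give each point of couple $i$ the weight $w_i/2$, and set $\eta(x_i)=-\eta(x_i')=u_i$. Give $x_0$ the weight $2n$, and set $\eta(x_0)=0$. Normalize the weights to obtain $G$. Since $\int\eta\,dG=0$, the measures $P=(1+\eta)G$ and $Q=(1-\eta)G$ form a pair in the model, with
$$D=\Psi_e(\epsilon)\,\frac{\sum_{i\text{ active}}w_i}{2n+\sum_iw_i}.$$

The denominator has the same mean $W\in[2n,3n]$ under both priors. By Hoeffding's inequality, with $\pi_b$-probability at least $0.95$,
$$\frac D{\Psi_e(\epsilon)}=\frac{k'}{2W}\int w\,d\nu_b+O\Big(\frac{\sqrt{k'}}n\Big).$$
By (5.6), the main terms for $b=1$ and $b=0$ differ by at least $k'/(6nm^2)$, which dominates the error term. The priors are therefore separated by
$$r\ge\frac{c\,\epsilon^2k'}{nm^2}\ge\frac{c\,N_n}{nm^3}.$$

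*Step 4: indistinguishability.* Consider a Poisson process whose intensity is given by the unnormalized weights, and attach to its points independent labels of mean $\eta$. It has at least $n$ points with probability $1-o(1)$. In that case, $n$ of its points drawn without replacement form a sample from our model. It thus suffices to compare the laws of the process under the two priors.

The restrictions of the process to $x_0$ and to the different couples are independent. The restriction to $x_0$ has the same law under both priors. Given that a couple receives $N$ points, let $A_N$ and $B_N$ be the laws of their locations and labels when the couple is active and inactive, respectively. These laws do not depend on the weight. Because the sign is fair, $A_0=B_0$ and $A_1=B_1$.

Put $q_b(N)=\int e^{-w}w^N/N!\,d\nu_b(w)$. For one couple, the difference between the two laws is
$$\frac12\sum_{N\ge2}\{q_1(N)-q_0(N)\}\,(A_N-B_N).$$
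Expanding $e^{-w}$ and using (5.6),
$$\sum_{N\ge2}|q_1(N)-q_0(N)|\le\sum_{N+j>m}\frac1{N!\,j!}=\sum_{t>m}\frac{2^t}{t!}=o(1/n).$$
There are at most $n$ couples, so the total variation distance is $o(1)$. This proves the first assertion.

Finally, suppose that $\Pr(|\widehat D-D|>r_n/2)\le1/4$ throughout the model. Then $L=\widehat D-r_n/2$ contradicts the first assertion. ∎

**Proof of Corollary 3.** We may assume $\mu_j>0$. Apply (C) as in Step 2 above, with the given points and the given $j$. This yields $k'\ge j/16$ disjoint couples on which all values $|\eta|\le a\min(1,R\sqrt{\mu_j})$ are allowed. Let $G$ be uniform on these $2k'$ points. Set $\eta(x_i)=-\eta(x_i')=u_i=\pm\epsilon$, with independent fair signs and $\epsilon^2=c\min(j/n,R^2\mu_j)$.

Changing one sign changes the law of the sample by at most $Cn\epsilon^2/k'$ in Kullback–Leibler divergence. For small $c$, the total variation distance is then at most $1/2$. Hence $u_i\hat\theta(x_i)\le0$ with probability at least $1/4$, on average over the signs.

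The gap $\Psi(u)-\Psi(\theta)-\Psi'(\theta)(u-\theta)$ is nonnegative and increases as $\theta$ moves away from $u$. On the event above, the gap at $x_i$ is therefore at least its value for $\theta=0$, which is at least $c_1\epsilon^2/2$. Integrating against $G$ shows that the average of $E\{D-V(\hat\theta)\}$ over the signs is at least $c_1\epsilon^2/16$. ∎
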